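\documentclass[a4paper,10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\step}[2]{\par\medskip\noindent\textit{Step #1: #2. --- }}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\h}{\mathrm h}
\newcommand{\p}{\mathrm p}
\newcommand{\eu}{\mathrm e}
\newcommand{\iu}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}

\title{A short proof of the Kalman criterion for the null-controllability of parabolic-transport systems on the torus}
\author{Claude}
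\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear systems of $d$ coupled parabolic and transport equations with constant coefficients on the one-dimensional torus, with a control that acts on an open set through a constant matrix. Koenig and Lissy proved that, in any time larger than the transport time, every $H^{4d(d-1)}$ initial condition can be steered to zero if and only if a Kalman rank condition holds at every frequency. We give a short, self-contained proof of this theorem, which also lowers the regularity to $H^{d(d-1)}$. Each component of the observation of the adjoint system solves a scalar equation. For this equation, we prove an $L^2$ estimate from the control region to the whole torus, with no loss of derivatives. The Kalman condition is then used on one Fourier mode at a time. No earlier controllability result is needed, not even for fully actuated systems.
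\end{abstract}

\section{Introduction}

\subsection{Context and earlier work}

A system that couples diffusion and transport inherits a minimal control time from its transport part. If it has fewer controls than equations, it is also subject to algebraic obstructions, and rough initial conditions may fail to be controllable. Beauchard, Koenig and Le Balc'h~\cite{BKL} studied such systems on the torus, adapting the method of Lebeau and Zuazua for thermoelasticity~\cite{LZ98}. They found the minimal time when every equation is controlled, and treated some underactuated systems of special structure. Koenig and Lissy~\cite{KL} then allowed arbitrary coupling and control matrices. Their criterion is a spectral Kalman condition, of the kind known for parabolic systems~\cite{ABDG,LZ19}.

The proof in~\cite{KL} starts from the hyperbolic and parabolic controllability results of~\cite{BKL}, which rely on analytic perturbation theory for eigenprojections. It makes the controls regular with a theorem of Ervedoza and Zuazua~\cite{EZ}, and combines them through the Fredholm alternative and a compactness-uniqueness principle (since generalized by Olive~\cite{Olive}). It finally removes the superfluous controls by algebraic solvability~\cite{CL}. We are not aware of another proof. The one given here replaces this chain by a single estimate for a scalar equation, proved by elementary means.

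\subsection{The system}

Let $\T=\R/2\pi\Z$, let $\omega\subset\T$ be open and nonempty, and let $T>0$. Given real $d\times d$ matrices $A,B,K$ and a real $d\times m$ matrix $M$, we consider
\begin{equation}\label{sys}\tag{Sys}
\partial_tf-B\partial_x^2f+A\partial_xf+Kf=Mu\mathbf 1_\omega\quad\text{in }(0,T)\times\T,\qquad f(0,\cdot)=f_0 .
\end{equation}
The following hypotheses, which are those of~\cite{BKL,KL}, are in force throughout:
\begin{gather}
d=d_\h+d_\p,\quad d_\h\geq1,\quad d_\p\geq 1,\tag{H.1}\label{H1}\\
B=\diag(0,D),\text{ where $D$ has size }d_\p\times d_\p,\tag{H.2}\label{H2}\\
\Re\lambda>0\text{ for all }\lambda\in\Sp(D),\tag{H.3}\label{H3}\\
\text{the upper left $d_\h\times d_\h$ block $A'$ of $A$ is diagonalizable, with real eigenvalues.}\tag{H.4}\label{H4}
\end{gather}
Let $\ell(\omega)$ be the supremum of the lengths of the connected components of $\T\setminus\omega$, with $\ell(\T)=0$. Let $\mu_*=\min\{|\mu|:\mu\in\Sp(A')\}$. The \emph{transport time} is $T^*=\ell(\omega)/\mu_*$ if $\mu_*>0$, and $T^*=+\infty$ otherwise. For $n\in\Z$, we write
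\[
B_n=-n^2B-\iu nA-K,\qquad [B_n|M]=\begin{pmatrix}M&B_nM&\cdots&B_n^{d-1}M\end{pmatrix},\qquad p_n(\lambda)=\det(\lambda-B_n^*).
\]

\subsection{Main results}

\begin{theorem}\label{th-main}
Assume \eqref{H1}--\eqref{H4}, $T>T^*$ and $s\geq d(d-1)$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\rank[B_n|M]=d$ for every $n\in\Z$;
\item[(ii)] for every $f_0\in H^s(\T)^d$, there is $u\in L^2((0,T)\times\omega)^m$ such that the solution of \eqref{sys} satisfies $f(T,\cdot)=0$.
\end{enumerate}
\end{theorem}

The case $s=4d(d-1)$ is the main theorem of Koenig and Lissy~\cite[Theorem~1]{KL}. We deduce Theorem~\ref{th-main} from the next estimate, which involves neither $M$ nor any rank condition. Let $\mathcal Y$ be the space of \emph{finite} sums
\[
y(t,x)=\sum_n y_n(t)\eu^{\iu nx},\qquad\text{where }y_n\colon\R\to\C\text{ solves }p_n(\partial_t)y_n=0 .
\]

\begin{theorem}\label{th-scalar}
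Assume \eqref{H1}--\eqref{H4}, $T>T^*$ and $0<\eps<T-T^*$. There is $C>0$ such that for every $y\in\mathcal Y$,
\[
\|y\|_{L^2((\eps,T)\times\T)}\leq C\|y\|_{L^2((0,T)\times\omega)} .
\]
\end{theorem}

\begin{remark}
\begin{itemize}
\item By the Cayley--Hamilton theorem, if $g$ is a solution of the adjoint system with finitely many frequencies, then every component of $M^*g$ belongs to $\mathcal Y$. So Theorem~\ref{th-scalar} reduces Theorem~\ref{th-main} to observation on the whole torus, where the Fourier modes are orthogonal.
\item For $d=2$, the exponent $d(d-1)$ cannot be lowered in general (Remark~\ref{rk-sharp}). We make no such claim for $d\geq3$.
\end{itemize}
\end{remark}

\subsection{Scope and plan of the article}

The simplification comes from estimating the observation $M^*g$ in terms of itself, before trying to recover $g$. The observation is never differentiated on $\omega$, which in the dual picture removes the need for regular controls. Moreover, a scalar equation is determined by its characteristic roots, so no estimate on eigenvectors or eigenprojections is required.

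The individual tools are not new. The splitting into parabolic, hyperbolic and low frequencies, and the weakness of the coupling between the first two, come from~\cite{LZ98,BKL}; see~\cite{KT} for related inequalities on sums of exponentials. Proposition~\ref{prop-par} is a version of the Lebeau--Robbiano method~\cite{LR} in the direct form of Miller~\cite{Miller}. The weak interaction of waves with different speeds, used in Proposition~\ref{prop-hyp}, is classical; see~\cite{Simpore} for a recent use. We add the low frequencies with Haraux's averaging operators~\cite{Haraux}, applied in the space variable. Lemma~\ref{lem-kalman} adapts estimates for parabolic systems due to Lissy and Zuazua~\cite{LZ19} and to Chen and Le Balc'h~\cite[Proposition~3.4]{CLB}; the latter also combine the Cayley--Hamilton theorem with a nonzero minor. Everything we use, beyond textbook facts, is proved below. We do not revisit the other results of~\cite{KL}, such as the lack of controllability for $T<T^*$.

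Section~\ref{sec-prelim} contains four elementary lemmas. Theorem~\ref{th-scalar} is proved in Section~\ref{sec-scalar}. The two implications of Theorem~\ref{th-main} are proved in Sections~\ref{sec-suff} and~\ref{sec-nec}.

\section{Notations and preliminary lemmas}\label{sec-prelim}

Since the matrices are real, Theorem~\ref{th-main} for real data and controls is equivalent to the same statement for complex ones. We work over $\C$. For $0\leq t<T$, we set
\[
\|y\|_{[t]}=\|y\|_{L^2((t,T)\times\T)} .
\]
We write $y_{\leq\Lambda}$ and $y_{>\Lambda}$ for the parts of $y$ with spatial frequencies $|n|\leq\Lambda$ and $|n|>\Lambda$. The positive constants $C,c$ may change from line to line. They do not depend on $n$ or on the function being estimated, nor on a frequency threshold until that threshold has been fixed.

The first lemma shows that \eqref{sys} is well posed in $L^2(\T)^d$, by Duhamel's formula on each Fourier mode.

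\begin{lemma}\label{lem-wp}
The matrices $\eu^{tB_n}$ are bounded uniformly in $n\in\Z$ and $t\in[0,T]$.
\end{lemma}

\begin{proof}
By \eqref{H4}, there is a positive definite $S_\h$ such that $S_\h A'$ is Hermitian. By \eqref{H3}, the matrix $S_\p=\int_0^\infty\eu^{-tD^*}\eu^{-tD}\dd t$ is positive definite and $S_\p D+D^*S_\p=I$. With $S=\diag(S_\h,S_\p)$ and $v=(v^\h,v^\p)$, the block $A'$ does not contribute to $\Re\langle SB_nv,v\rangle$, so
\[
2\Re\langle SB_nv,v\rangle\leq-n^2|v^\p|^2+C|n||v^\p||v|+C|v|^2\leq C\langle Sv,v\rangle .
\]
Gr\"onwall's lemma concludes.
\end{proof}

Next, we locate the roots of $p_n$. For $\mu\in\Sp(A')$, let $d_\mu$ be its multiplicity.

\begin{lemma}\label{lem-roots}
There are $n_0\geq1$ and a compact set $\Sigma\subset\{\Re\lambda<0\}$ such that, for $|n|\geq n_0$, the polynomial $p_n$ is a product of pairwise coprime monic factors
\[
p_n(\lambda)=r_n(\lambda)\prod_{\mu\in\Sp(A')}q_{\mu,n}(\lambda-\iu\mu n),
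\]
where $r_n$ has degree $d_\p$ and its roots in $n^2\Sigma$, and where $q_{\mu,n}$ has degree $d_\mu$ and converges, as $|n|\to\infty$, to a monic polynomial $q_\mu$ of the same degree.
\end{lemma}

\begin{proof}
Let $\Sigma$ be a compact neighbourhood of $-\Sp(D)$ in $\{\Re\lambda<0\}$. Since $n^{-2}B_n^*\to-B^*$, for large $|n|$ exactly $d_\p$ roots of $p_n$ lie in $n^2\Sigma$. They define $r_n$.

Fix $\mu\in\Sp(A')$. By transposition,
\[
p_n(\iu\mu n+z)=\det\big(z+n^2B+\iu n(\mu-A)+K\big).
\]
Choose a basis of $\C^{d_\h}$ in which $A'=\diag(\mu I,A'')$ with $\mu\notin\Sp(A'')$. Split the matrix above into blocks of sizes $d_\mu$, $d_\h-d_\mu$ (possibly zero) and $d_\p$. Divide the second and third block rows, and the third block column, by $n$. As $|n|\to\infty$, the result converges, locally uniformly in $z$, to
\[
\begin{pmatrix}
z+K_{11}&K_{12}&-\iu A_{13}\\
0&\iu(\mu-A'')&0\\
-\iu A_{31}&-\iu A_{32}&D
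\end{pmatrix}.
\]
The determinant of this limit is a nonzero multiple of $q_\mu(z):=\det(z+K_{11}+A_{13}D^{-1}A_{31})$. By Hurwitz's theorem, $d_\mu$ roots of $p_n(\iu\mu n+\cdot)$ converge to the roots of $q_\mu$. They define $q_{\mu,n}$.

For large $|n|$ these groups of roots are disjoint, and together they contain $d_\p+\sum_\mu d_\mu=d$ roots.
\end{proof}

\begin{lemma}\label{lem-ode}
Let $\Gamma\subset\C$ be compact and $k\geq1$. Let $q$ be a monic polynomial of degree $k$ with roots in $\Gamma$, and let $q(\partial_t)a=0$. Then, with constants depending only on $\Gamma$ and $k$,
\begin{equation}\label{eq-jet}
\sum_{j<k}|a^{(j)}(0)|^2\leq C\int_0^1|a|^2 .
\end{equation}
If in addition $\Gamma\subset\{\Re\lambda<0\}$, then
\begin{equation}\label{eq-decay}
|a(t)|^2\leq C\eu^{-ct}\int_0^1|a|^2\qquad\text{for all }t\geq0.
\end{equation}
\end{lemma}

\begin{proof}
The vector $X=(a,\dots,a^{(k-1)})$ solves $X'=QX$, where $Q$ is the companion matrix of $q$ and ranges over a compact set. The function $(Q,X(0))\mapsto\int_0^1|a|^2$ is continuous, and positive when $|X(0)|=1$. This gives \eqref{eq-jet}. For \eqref{eq-decay}, write $\eu^{tQ}=\frac1{2\iu\pi}\oint\eu^{t\lambda}(\lambda-Q)^{-1}\dd\lambda$ on a fixed contour around $\Gamma$ in $\{\Re\lambda<0\}$. This gives $|\eu^{tQ}|\leq C\eu^{-ct}$, and we apply \eqref{eq-jet}.
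\end{proof}

The last lemma is the classical spectral inequality on the circle, with a weak norm on the right-hand side.

\begin{lemma}\label{lem-spec}
Let $\chi\in C^\infty(\T)$ be nonnegative and not identically zero. For every $\Lambda\geq1$ and every trigonometric polynomial $\varphi$ of degree at most $\Lambda$,
\[
\|\varphi\|_{L^2(\T)}\leq\eu^{C\Lambda}\|\chi\varphi\|_{H^{-1}(\T)} .
\]
\end{lemma}

\begin{proof}
We may assume that $\Lambda$ is an integer. Choose $\alpha$ and $\delta\in(0,1]$ such that $\chi>0$ on $[\alpha,\alpha+2\delta]$. For $x\in[\alpha,\alpha+\delta]$ and $0\leq j\leq2\Lambda$, set $x_j=x+j\delta/(2\Lambda)$. Then
\[
\prod_{k\neq j}|\eu^{\iu x_j}-\eu^{\iu x_k}|\geq j!\,(2\Lambda-j)!\Big(\frac{\delta}{\pi\Lambda}\Big)^{2\Lambda}\geq\Big(\frac\delta{\pi\eu}\Big)^{2\Lambda},
\]
because $j!\,(2\Lambda-j)!\geq4^{-\Lambda}(2\Lambda)!\geq(\Lambda/\eu)^{2\Lambda}$. Now $\eu^{\iu\Lambda\xi}\varphi(\xi)$ is a polynomial of degree at most $2\Lambda$ in $\eu^{\iu\xi}$, so Lagrange interpolation gives $\sup|\varphi|^2\leq\eu^{C\Lambda}\sum_j|\varphi(x_j)|^2$. Integrating in $x$, we get
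\[
\|\varphi\|_{L^2}^2\leq\eu^{C\Lambda}\int_\T\chi|\varphi|^2\leq\eu^{C\Lambda}\|\chi\varphi\|_{H^{-1}}\|\varphi\|_{H^1}.
\]
It remains to use $\|\varphi\|_{H^1}\leq2\Lambda\|\varphi\|_{L^2}$.
\end{proof}

\section{From the control region to the whole torus}\label{sec-scalar}

Let $T$ and $\eps$ be as in Theorem~\ref{th-scalar}. For $\mu\in\Sp(A')$ we have $|\mu|(T-\eps)>\ell(\omega)$, so every path $t\in(\eps,T)\mapsto\xi-\mu t\in\T$ meets $\omega$. By compactness of $\T$, a finite sum of bump functions provides $\chi\in C_c^\infty(\omega)$ with $0\leq\chi\leq1$ and
\begin{equation}\label{eq-gcc}
\forall\mu\in\Sp(A'),\ \forall\xi\in\T,\ \exists t\in(\eps,T),\quad\chi(\xi-\mu t)>0 .
\end{equation}
We fix this $\chi$. We estimate the parabolic and the transport modes separately, and then combine the two estimates.

\subsection{Parabolic modes}

\begin{prop}\label{prop-par}
Every finite sum $y=\sum_{|n|\geq n_0}y_n(t)\eu^{\iu nx}$ with $r_n(\partial_t)y_n=0$ satisfies
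\[
\|y\|_{[\eps]}\leq C\|\chi y\|_{L^2(0,T;H^{-1}(\T))}.
\]
\end{prop}

\begin{proof}
Let $R=\|\chi y\|_{L^2(0,T;H^{-1}(\T))}$. For $0<t\leq\eps$, set $\Lambda=\gamma/t$, where the constant $\gamma$ is large enough that $\Lambda\geq1$ and $\Lambda^{-2}\leq T/2$. Lemma~\ref{lem-spec}, applied at each time to $y_{\leq\Lambda}=y-y_{>\Lambda}$, gives
\[
\|y\|_{[t]}\leq\eu^{C\Lambda}\big(R+\|y_{>\Lambda}\|_{[t]}\big).
\]
For $|n|>\Lambda$, the function $\sigma\mapsto y_n(t/2+\sigma/n^2)$ solves an equation of order $d_\p$ whose characteristic roots lie in $\Sigma$. By \eqref{eq-decay},
\[
\int_t^T|y_n|^2\leq C\eu^{-cn^2t}\int_{t/2}^{t/2+n^{-2}}|y_n|^2\leq C\eu^{-c\Lambda^2t}\int_{t/2}^T|y_n|^2 .
\]
Summing over $n$, we find $C_1,c_1>0$, independent of $\gamma$, $t$ and $y$, such that
\[
\|y\|_{[t]}\leq\eu^{C_1\gamma/t}\big(R+\eu^{-c_1\gamma^2/t}\|y\|_{[t/2]}\big).
\]
Fix $\gamma$ so large that $c_1\gamma^2-2C_1\gamma\geq T\ln2$. Then $G(t)=\eu^{-C_1\gamma/t}\|y\|_{[t]}$ satisfies $G(t)\leq R+\frac12G(t/2)$ on $(0,\eps]$. Since $G$ is bounded, $\sup G\leq2R$. In particular $G(\eps)\leq2R$.
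\end{proof}

\subsection{Transport modes}

\begin{prop}\label{prop-hyp}
There is $n_1\geq n_0$ such that every finite sum
\[
y=\sum_{\mu\in\Sp(A')}\sum_{|n|\geq n_1}a_{\mu,n}(t)\eu^{\iu n(x+\mu t)}\qquad\text{with}\quad q_{\mu,n}(\partial_t)a_{\mu,n}=0
\]
satisfies $\|y\|_{[0]}\leq C\|\chi y\|_{[\eps]}$.
\end{prop}

\begin{proof}
\step{1}{Reduction to travelling waves}
Let $(\phi_{\mu,j})_{0\leq j<d_\mu}$ be the solutions of $q_\mu(\partial_t)\phi=0$ with $\phi_{\mu,j}^{(k)}(0)=\delta_{jk}$ for $0\leq k<d_\mu$. Set
\[
w_{\mu,j}(x)=\sum_na_{\mu,n}^{(j)}(0)\eu^{\iu nx},\qquad z_\mu(t,x)=\sum_j\phi_{\mu,j}(t)w_{\mu,j}(x+\mu t),\qquad W^2=\sum_{\mu,j}\|w_{\mu,j}\|_{L^2(\T)}^2 .
\]
Since $q_{\mu,n}\to q_\mu$, the solutions of $q_{\mu,n}(\partial_t)\phi=0$ with the same initial values converge to the $\phi_{\mu,j}$ uniformly on $[0,T]$. By Parseval's identity,
\begin{equation}\label{eq-approx}
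\Big\|y-\sum_\mu z_\mu\Big\|_{[0]}\leq\eta(n_1)W,
\end{equation}
where $\eta(n_1)$ is independent of $y$ and tends to $0$ as $n_1\to\infty$. In particular, $\|y\|_{[0]}\leq CW$.

\step{2}{One speed}
The function $(\xi,\beta)\mapsto\int_\eps^T\chi(\xi-\mu t)^2|\sum_j\beta_j\phi_{\mu,j}(t)|^2\dd t$ is continuous on the compact set $\T\times\{\beta\in\C^{d_\mu}:|\beta|=1\}$. It is positive there, by \eqref{eq-gcc} and because $\sum_j\beta_j\phi_{\mu,j}$ is a nonzero analytic function. The change of variable $\xi=x+\mu t$ therefore gives
\[
\|\chi z_\mu\|_{[\eps]}^2\geq c\sum_j\|w_{\mu,j}\|^2_{L^2(\T)} .
\]

\step{3}{Two different speeds}
Let $\mu\neq\nu$. With $\xi=x+\nu t$, the scalar product of $\chi z_\mu$ and $\chi z_\nu$ on $(\eps,T)\times\T$ is the sum over $j,k$ of
\[
\int_\T\overline{w_{\nu,k}(\xi)}\int_\eps^T\chi(\xi-\nu t)^2\phi_{\mu,j}(t)\overline{\phi_{\nu,k}(t)}\;w_{\mu,j}\big(\xi+(\mu-\nu)t\big)\dd t\dd\xi .
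\]
The primitive of $w_{\mu,j}$ with zero mean has $L^2(\T)$ norm at most $W/n_1$. We integrate by parts in $t$, and apply the Cauchy--Schwarz inequality in $\xi$ to the boundary terms and to the remaining integral. The expression above is then bounded by $CW^2/n_1$.

Steps 2 and 3 give $\|\chi\sum_\mu z_\mu\|_{[\eps]}^2\geq(c-C/n_1)W^2$. For $n_1$ large, \eqref{eq-approx} yields $W\leq C\|\chi y\|_{[\eps]}$, and Step 1 concludes.
\end{proof}

\subsection{Combining the two estimates}

\begin{proof}[Proof of Theorem~\ref{th-scalar}]
\step{1}{High frequencies}
Let $N\geq n_1$ be an integer, and let $y\in\mathcal Y$ satisfy $y_{\leq N}=0$. The factors in Lemma~\ref{lem-roots} are coprime, so $y=y^\p+y^\h$, where $y^\p$ is as in Proposition~\ref{prop-par}, $y^\h$ is as in Proposition~\ref{prop-hyp}, and both have only frequencies $|n|>N$. Multiplication by $\chi$ is bounded on $H^{-1}(\T)$, hence $\|\chi y^\h\|_{L^2(0,T;H^{-1})}\leq CN^{-1}\|y^\h\|_{[0]}$. The two propositions give
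\[
\|y^\p\|_{[\eps]}\leq C\|\chi y\|_{[0]}+\frac CN\|y^\h\|_{[0]},\qquad
\|y^\h\|_{[0]}\leq C\|\chi y\|_{[0]}+C\|y^\p\|_{[\eps]},
\]
with $C$ independent of $N$. We fix $N\geq 2C^2$ and substitute one inequality into the other. This bounds both $\|y^\p\|_{[\eps]}$ and $\|y^\h\|_{[0]}$ by a multiple of $\|\chi y\|_{[0]}$. Thus
\begin{equation}\label{eq-high}
\|y\|_{[\eps]}\leq C\|\chi y\|_{[0]}\qquad\text{for all }y\in\mathcal Y\text{ with }y_{\leq N}=0 .
\end{equation}

\step{2}{Low frequencies}
Choose $\delta>0$ with $\supp\chi+[0,(2N+1)\delta]\subset\omega$, and set
\[
\mathcal H=\prod_{|k|\leq N}\mathcal H_k,\qquad\mathcal H_k\varphi(x)=\varphi(x)-\frac1\delta\int_0^\delta\eu^{-\iu k\sigma}\varphi(x+\sigma)\dd\sigma .
\]
By the choice of $\delta$, we have $\|\chi\mathcal H\varphi\|_{L^2(\T)}\leq C\|\varphi\|_{L^2(\omega)}$. The operator $\mathcal H_k$ multiplies $\eu^{\iu nx}$ by $1-\frac1\delta\int_0^\delta\eu^{\iu(n-k)\sigma}\dd\sigma$. This number vanishes exactly when $n=k$, and tends to $1$ as $|n|\to\infty$. So $\mathcal H$ is a Fourier multiplier whose symbol vanishes for $|n|\leq N$ and is bounded away from $0$ for $|n|>N$.

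Now let $y\in\mathcal Y$ be arbitrary. Then \eqref{eq-high} applies to $\mathcal Hy\in\mathcal Y$, and
\[
\|y_{>N}\|_{[\eps]}\leq C\|\mathcal Hy\|_{[\eps]}\leq C\|\chi\mathcal Hy\|_{[0]}\leq C\|y\|_{L^2((0,T)\times\omega)} .
\]
Finally, by Lemma~\ref{lem-spec},
\[
\|y_{\leq N}\|_{[\eps]}\leq C\|\chi y_{\leq N}\|_{[\eps]}\leq C\|\chi y\|_{[\eps]}+C\|y_{>N}\|_{[\eps]}\leq C\|y\|_{L^2((0,T)\times\omega)}.\qedhere
\]
\end{proof}

\section{Null-controllability under the rank condition}\label{sec-suff}

\subsection{Observation of one Fourier mode}

\begin{lemma}\label{lem-kalman}
Assume that $\rank[B_n|M]=d$ for all $n\in\Z$, and let $0<\eps<T$. For every $n\in\Z$ and every solution $g_n$ of $g_n'=B_n^*g_n$,
\[
|g_n(T)|^2\leq C(1+n^2)^{d(d-1)}\int_\eps^T|M^*g_n|^2 .
\]
\end{lemma}

\begin{proof}
Let $\theta=(T-\eps)/2$ and $h=\theta/(1+n^2)$. The matrices $hB_n$ are bounded uniformly in $n$.

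\step{1}{A minor of the Kalman matrix}
The rank of $(M\ B_0M\ \cdots\ B_0^{k-1}M)$ increases strictly with $k$ until it reaches $d$, so it is at least $k$ for $k\leq d$. We can therefore choose successively columns $b_1,\dots,b_d$ of $M$ and exponents $j_k\leq k-1$ such that the vectors $B_0^{j_k}b_k$ form a basis. The polynomial $\Delta(n)=\det(B_n^{j_1}b_1,\dots,B_n^{j_d}b_d)$ is nonzero at $n=0$, hence $|\Delta(n)|\geq c$ for large $|n|$.

The matrix with columns $(hB_n)^{j_k}b_k$ is bounded. Its determinant is $h^{\sum j_k}\Delta(n)$, and $\sum j_k\leq d(d-1)/2$. Cramer's rule, applied to its adjoint, gives for large $|n|$
\begin{equation}\label{eq-cramer}
|v|^2\leq Ch^{-d(d-1)}\sum_{j<d}|M^*(hB_n^*)^jv|^2\qquad\text{for all }v\in\C^d .
\end{equation}
For the finitely many other $n$, \eqref{eq-cramer} follows from the rank condition.

\step{2}{Conclusion}
Let $t\in(\eps,\eps+\theta)$, so that $t+h\leq T$. Each component of $\sigma\mapsto M^*g_n(t+h\sigma)$ is annihilated by the characteristic polynomial of $hB_n^*$, whose roots are bounded uniformly in $n$. The $j$-th derivative of this function at $0$ is $M^*(hB_n^*)^jg_n(t)$. By Lemma~\ref{lem-wp}, \eqref{eq-cramer} and \eqref{eq-jet},
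\[
|g_n(T)|^2\leq C|g_n(t)|^2\leq Ch^{-d(d-1)}\,\frac1h\int_t^{t+h}|M^*g_n|^2 .
\]
Integrating over $t\in(\eps,\eps+\theta)$ and using Fubini's theorem gives the result.
\end{proof}

\subsection{Duality}

We call \emph{adjoint solution} any finite sum $g(t,x)=\sum_n\eu^{tB_n^*}v_n\eu^{\iu nx}$ with $v_n\in\C^d$. If $f$ solves \eqref{sys}, Duhamel's formula on each mode gives
\begin{equation}\label{eq-duality}
\langle f(T),g(0)\rangle_{L^2}=\langle f_0,g(T)\rangle_{L^2}+\int_0^T\!\!\int_\omega\langle u(t,x),M^*g(T-t,x)\rangle\dd x\dd t .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th-main}, (i)$\Rightarrow$(ii)]
Fix $\eps\in(0,T-T^*)$, and let $g$ be an adjoint solution. Since $p_n(B_n^*)=0$, the components of $M^*g$ belong to $\mathcal Y$. Summing Lemma~\ref{lem-kalman} over $n$ and applying Theorem~\ref{th-scalar}, we get
\[
\|g(T)\|_{H^{-d(d-1)}(\T)}\leq C\|M^*g\|_{[\eps]}\leq C\|M^*g\|_{L^2((0,T)\times\omega)} .
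\]
Let $f_0\in H^s(\T)^d\subset H^{d(d-1)}(\T)^d$. By this inequality, the antilinear form
\[
M^*g(T-\cdot)|_{(0,T)\times\omega}\longmapsto-\langle f_0,g(T)\rangle_{L^2}
\]
is well defined and bounded on a subspace of $L^2((0,T)\times\omega)^m$. By the Riesz theorem, it is represented by some $u$ in the closure of this subspace. For this control, \eqref{eq-duality} says that $f(T)$ is orthogonal to all trigonometric polynomials. Hence $f(T)=0$.
\end{proof}

\section{Necessary conditions}\label{sec-nec}

\begin{proof}[Proof of Theorem~\ref{th-main}, (ii)$\Rightarrow$(i)]
Suppose that $\rank[B_n|M]<d$ for some $n$. There is $v\neq0$ with $M^*(B_n^*)^jv=0$ for $j<d$, hence for all $j$ by the Cayley--Hamilton theorem. The adjoint solution $g=\eu^{tB_n^*}v\eu^{\iu nx}$ then satisfies $M^*g=0$. For the smooth initial condition $f_0=g(T)$ and any control, \eqref{eq-duality} gives $\langle f(T),g(0)\rangle_{L^2}=\|g(T)\|_{L^2}^2\neq0$. So (ii) fails.
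\end{proof}

\begin{remark}[Two equations]\label{rk-sharp}
Take
\[
B=\begin{pmatrix}0&0\\0&1\end{pmatrix},\quad A=\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad K=\begin{pmatrix}0&1\\0&0\end{pmatrix},\quad M=\begin{pmatrix}0\\1\end{pmatrix}.
\]
Then $\det[B_n|M]=1$ for all $n$. For $n\neq0$, the function $g=\big(1,-(n^2+\iu n)^{-1}\big)\eu^{\iu n(x+t)}$ is an adjoint solution. Suppose that $u$ steers $f_0=(\varphi,0)$ to zero, and denote Fourier coefficients by $c_n$. Then \eqref{eq-duality} gives
\[
n^4|c_n(\varphi)|^2\leq T\int_0^T|c_n(\mathbf 1_\omega u(t))|^2\dd t ,
\]
so $\varphi\in H^2(\T)$. For this system, (ii) therefore fails whenever $0\leq s<2=d(d-1)$.
\end{remark}

\end{document}
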